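# A Finite-Rank Structure Theorem for Gaussian Matrices and Perceptron Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every probability measure on symmetric $N\times N$ matrices with relative entropy at most $CN$ with respect to the Gaussian orthogonal ensemble (GOE) is, up to $\varepsilon$ in operator norm, a mixture of GOE laws conditioned on their action on $r(C,\varepsilon)$ vectors. The mixture costs at most $\varepsilon N$ additional entropy, and the approximation holds jointly with any configuration selected among $e^{CN}$ candidates. No symmetry or convexity is assumed. The proof combines a reconstruction theorem for gradients from boundedly many matrix–vector products with a Hamiltonian flow that exchanges position and momentum.

We deduce a finite-rank Gibbs variational principle for all operator-norm Lipschitz functions, and a structure theorem for subsets of the real Grassmannian of measure at least $e^{-Cn}$. We also prove that max–min perceptron games with continuous payoff and a fixed number of Ising or spherical moves have deterministic limits. The patterns may be Gaussian, or rotationally invariant with a continuous singular-value profile and aspect ratio different from one. The same holds when two players set the Ising spins one at a time, alternating in a fixed order.

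## Contents

1. Introduction
2. Proof of the structure theorem
3. Reconstruction from queries
4. The Hamiltonian flow
5. Entropy of finite planted models
6. Limits of games

# 1 Introduction

We study Gaussian matrices conditioned on an amount of information proportional to their dimension. Let $\mathrm{Sym}_N$ be the space of real symmetric $N\times N$ matrices. Let $\gamma$ be the GOE law, with density proportional to $\exp(-N\|G\|_F^2/4)$. For a probability measure $\mu$ on $\mathrm{Sym}_N$, or a random matrix $G$ with that law, write
$$h(\mu)=h(G)=\frac1N\,\mathrm{KL}(\mu\,\|\,\gamma).$$

Let $P$ be an orthogonal projection, put $P^\perp=I-P$, and let $A\in\mathrm{Sym}_N$ satisfy $P^\perp AP^\perp=0$. The *slice* $\gamma_{P,A}$ is the law of
$$A+P^\perp WP^\perp,\qquad W\sim\gamma .$$
Equivalently, it is $\gamma$ conditioned on $GP=AP$. We denote by $\mathcal S_r$ the set of all mixtures of slices with $\operatorname{rank}P\le r$.

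Entropy of order $N$ is the scale of the perceptron. If $N=M+n$, the off-diagonal $M\times n$ block of $G$ is, up to normalization, a matrix of $M$ Gaussian patterns in $\mathbb R^n$. A learning rule that chooses Ising weights, or an adversary who chooses labels, selects one of $e^{O(N)}$ configurations after seeing $G$. Conditioning on the choice changes the law of $G$ by entropy $O(N)$. We ask which conditional laws can arise.

The statistical mechanics of the perceptron goes back to Gardner [18]. Its Ising and spherical free energies were recently determined in [28, 27]; see also [10]. The paper [28] is our starting point. It treats labels that are independent of the patterns or produced by a fixed teacher. It also proves a quenched large deviation principle for the empirical law of the projections, which describes what a selected configuration can do to the patterns along its own direction.

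For Hamiltonians linear in the disorder, convexity assumptions have now been removed [20, 8]. These results, like those for the perceptron, concern a single Gibbs measure. For non-convex min–max problems with matrix variables, Bosch [7] proved a one-sided comparison and left the matching bound open. Worst-case labels [13] and rotationally invariant patterns [30] have been studied by the replica method.

Slices appear whenever a configuration is produced by an iterative algorithm, through Bolthausen's conditioning argument [6]. They also serve as planted models in moment calculations, for example in [21]. In these uses, the slice comes from a formula for the configuration. General structure theorems are available when the gradient of the log density has low complexity [9, 12, 3]. In Gaussian space they give mixtures of translates of $\gamma$. That hypothesis fails here, and so does the conclusion: an event of probability $e^{-CN}$ can shrink $|Ge_1|$, which no mixture of translates can do.

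Our main theorem shows that slices of bounded rank account for everything at this scale.

**Theorem 1.1** (Structure at entropy of order $N$). *For all $C,\varepsilon>0$ there is $r=r(C,\varepsilon)$ with the following property, for every $N$. Let $\mathcal X$ be a set with at most $e^{CN}$ elements, and let $(G,x)$ be a random element of $\mathrm{Sym}_N\times\mathcal X$ with $h(G)\le C$. Then $(G,x)$ can be coupled with a pair $(G',x')$ such that the conditional law of $G'$ given $x'$ belongs to $\mathcal S_r$, and*
$$\mathbb E\|G-G'\|_{\rm op}+\mathbb P(x\ne x')\le\varepsilon,\qquad h(G')\le h(G)+\varepsilon .\tag{1}$$

When $\mathcal X$ is a point, the theorem describes every law of entropy $O(N)$. When $G\sim\gamma$, it describes every selection rule, whatever its running time. The selected configuration may be drawn first, together with $r$ vectors and their images, and the rest of the matrix may then be filled in with fresh Gaussian noise. The resulting matrix is within entropy $\varepsilon N$ of the GOE. Thus every selection rule admits an approximate quiet planting in the sense of [1, 23].

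The operator norm is the relevant metric. A perceptron energy per spin with Lipschitz potential is Lipschitz for it. Maxima, minima, averages, and normalized logarithms of partition functions preserve the Lipschitz constant, however many of them are composed. The Frobenius norm cannot be used in (1), as the law of $W+N^{-1/2}I$ shows. Our bound on $r$ grows very quickly with $C$ and $1/\varepsilon$, and we do not track it.

## 1.1 Direct consequences of the structure theorem

We use two standard facts. If $f$ is $L$-Lipschitz for $\|\cdot\|_F$, then under $\gamma$ or any slice,
$$\log\mathbb E e^{N(f-\mathbb Ef)}\le NL^2,\qquad \mathbb P(f\ge\mathbb Ef+s)\le e^{-Ns^2/(4L^2)}.\tag{2}$$
If $W_2$ is the quadratic Wasserstein distance for $\|\cdot\|_F$, then Talagrand's inequality [31] reads
$$W_2(\mu,\gamma)\le2\sqrt{h(\mu)}.\tag{3}$$
Throughout, $c_0$ is an absolute constant with $\mathbb E\|W\|_{\rm op}\le c_0$ for $W\sim\gamma$.

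**The Gibbs principle.** The following replaces the naive mean-field approximation at speed $N$.

**Corollary 1.2** (Finite-rank variational principle). *For all $L,\varepsilon>0$ there is $r$ such that, for every $N$ and every $f:\mathrm{Sym}_N\to\mathbb R$ that is $L$-Lipschitz for the operator norm,*
$$0\le\frac1N\log\int e^{Nf}\,d\gamma-\sup_{\nu\in\mathcal S_r,\ h(\nu)<\infty}\Big\{\int f\,d\nu-h(\nu)\Big\}\le\varepsilon .$$

*Proof.* The supremum over all laws equals the first term, and is attained at $\mu\propto e^{Nf}\gamma$. Jensen's inequality and (3) give $h(\mu)\le\int f\,d\mu-\int f\,d\gamma\le2L\sqrt{h(\mu)}$. Hence
$$h(\mu)\le4L^2.\tag{4}$$
Apply Theorem 1.1 to $\mu$ with accuracy $\varepsilon/(L+1)$. ∎

**Large sets.** By concentration, a small neighborhood of a set of measure $e^{-o(N)}$ has almost full measure. For measure $e^{-CN}$, this remains true after a finite-rank conditioning.

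**Corollary 1.3** (Sets of exponential measure). *For all $C,\varepsilon>0$ there is $r$ such that every Borel set $E\subset\mathrm{Sym}_N$ with $\gamma(E)\ge e^{-CN}$ admits a slice with $\operatorname{rank}P\le r$ and*
$$\gamma_{P,A}\{\operatorname{dist}_{\rm op}(\cdot,E)<\varepsilon\}\ge1-e^{-\varepsilon^2N/16}.$$

*Proof.* Apply Theorem 1.1 to $\gamma(\cdot\mid E)$ with accuracy $\varepsilon/2$. Some slice of the mixture has mean distance at most $\varepsilon/2$ from $E$. Now use (2). ∎

**Random subspaces.** Equip the Grassmannian of $k$-dimensional subspaces of $\mathbb R^n$ with its invariant probability measure. The distance between two subspaces is the operator norm of the difference of their projections. For subspaces $F_0\subset F_1$, the set of $k$-dimensional $E$ with $F_0\subset E\subset F_1$, when nonempty, is again a Grassmannian and has its own invariant measure.

**Theorem 1.4** (Large sets of subspaces). *For all $C>0$ and $\varepsilon\in(0,1/2)$ there is $r$ such that, for all $k\le n$, the following holds. If a Borel set $\mathcal A$ of $k$-dimensional subspaces has measure at least $e^{-Cn}$, then there are $F_0\subset F_1$ with $\dim F_0\le r$ and $\operatorname{codim}F_1\le r$ such that a uniform $k$-dimensional subspace between $F_0$ and $F_1$ is within $\varepsilon$ of $\mathcal A$ with probability at least $1-e^{-\varepsilon^2n/1600}$.*

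Over finite fields, these sub-Grassmannians are the obstructions to expansion found by Khot, Minzer, and Safra [22]. Theorem 1.4 is a metric counterpart over the reals, with density tending to one.

*Proof.* Taking orthogonal complements, assume $k\le n/2$. Bounded $n$ is handled by $F_0=F_1\in\mathcal A$.

Put $N=n+k$, and let $X$ be the off-diagonal $n\times k$ block of $G\sim\gamma$. Its range is uniform and independent of its singular values. Its least singular value has mean at least $(\sqrt n-\sqrt k)/\sqrt N>1/5$ [11], so it exceeds $1/10$ with probability at least $1/2$ for large $n$. Apply Corollary 1.3, with accuracy $\varepsilon/10$, to the event that this happens and $\operatorname{range}X\in\mathcal A$. Under the resulting slice, $E=\operatorname{range}X$ is within $\varepsilon$ of $\mathcal A$ with the stated probability. The rank of $X$ is almost surely constant on a slice, so it equals $k$.

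Let $U$ be the projection to $\mathbb R^n$ of $\operatorname{range}P+\operatorname{range}(AP)$. The law of $E$ is invariant under orthogonal maps fixing $U$ pointwise. Condition on the restriction to $U$ of the projection $P_E$ onto $E$, and put $F_0=P_EU$ and $F_1=(P_E^\perp U)^\perp$. Then $F_0\subset E\subset F_1$ and $U\subset F_0+F_1^\perp$. The conditional law is invariant under the orthogonal group of $F_1\cap F_0^\perp$, so it is uniform. By averaging, one value of the conditioning has the required property. ∎

## 1.2 Perceptron games

Theorem 1.1 also yields thermodynamic limits, with no cavity computation and no Ghirlanda–Guerra identities. Write $\Sigma_n^{\rm I}=\{-1,1\}^n$ and $\Sigma_n^{\rm S}=\{\sigma\in\mathbb R^n:|\sigma|^2=n\}$. Let $M/n\to\alpha\in(0,\infty)$, and let the $M\times n$ pattern matrix $X$ be of one of two kinds.

- *Gaussian:* the entries are independent $N(0,1/n)$.
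- *Rotationally invariant:* $\alpha\ne1$ and $X=ODO'$, where $O,O'$ are independent Haar orthogonal matrices. The rectangular diagonal matrix $D$ has entries $D_{jj}=d(j/(M\wedge n))$ for a fixed continuous $d:[0,1]\to[0,\infty)$.

A game has $m$ moves $x_1,\dots,x_m$. Each move has a prescribed prior $\kappa\in\{\mathrm I,\mathrm S\}$, and is either a *weight vector* in $\Sigma_n^\kappa$ or a *label vector* in $\Sigma_M^\kappa$. Put $y_j=Xx_j$ for a weight vector and $y_j=x_j$ for a label vector. Let
$$\mathsf L=\frac1M\sum_{k\le M}\delta_{(y_1(k),\dots,y_m(k))},$$
and let $\mathsf R$ be the matrix of overlaps $x_i\cdot x_j/n$ of the weight vectors. A *payoff* is a function $\Psi(\mathsf L,\mathsf R)$ that is continuous, for the weak topology, on each set where the second moment of $\mathsf L$ is bounded.

**Theorem 1.5** (Limits of perceptron games). *Fix $m$, the types of the moves, a payoff $\Psi$, and $\mathsf Q_1,\dots,\mathsf Q_m\in\{\max,\min\}$. For either kind of pattern matrix,*
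$$\underset{x_1}{\mathsf Q_1}\cdots\underset{x_m}{\mathsf Q_m}\ \Psi(\mathsf L,\mathsf R)$$
*converges in probability to a constant.*

For example, if $\ell$ is Lipschitz, the training loss under worst-case labels,
$$\max_{s\in\{-1,1\}^M}\ \min_{\sigma\in\Sigma_n^\kappa}\ \frac1M\sum_{k\le M}\ell\big(s_k(X\sigma)_k\big),$$
has a limit for both priors. In the next game, the number of alternations grows with the dimension.

**Corollary 1.6** (One spin per move). *Let $\Psi$ be a payoff depending on the empirical law $\mathsf L$ of $X\sigma$, with $\sigma\in\{-1,1\}^n$. For either kind of pattern matrix,*
$$\max_{\sigma_1}\min_{\sigma_2}\max_{\sigma_3}\cdots\ \Psi(\mathsf L),$$
*with $n$ alternating operations, converges in probability to a constant.*

The limits in Theorem 1.5 are obtained from the recursion (18) over finite planted models. We do not reduce them to a Parisi PDE, and we do not treat hard constraints.

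# 2 Proof of the structure theorem

We state two propositions and deduce Theorem 1.1 from them. The first concerns a typical Gaussian matrix: the gradient of a regular function can be recovered from boundedly many matrix–vector products. The second converts this into a statement about tilted measures.

The conversion uses a Hamiltonian flow that preserves the tilted measure. After a quarter period, the position equals the initial momentum, which is an exact GOE matrix, plus an integral of gradients. The first proposition computes that integral from a few products with the momentum. The initial position may be arbitrarily complicated, but it enters only as a fixed parameter.

## 2.1 Regular functions and queries

Call $\Phi:\mathrm{Sym}_N\to\mathbb R$ *$(\Lambda,K)$-regular* if it is $\Lambda$-Lipschitz for $\|\cdot\|_{\rm op}$ and $\nabla\Phi$ is $K$-Lipschitz for $\|\cdot\|_F$. Writing $\|\cdot\|_*$ for the nuclear norm, we then have
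$$\|\nabla\Phi\|_F\le\|\nabla\Phi\|_*\le\Lambda,\qquad \|\nabla\Phi(G+Y)-\nabla\Phi(G)\|_F^2\le8K\Lambda\|Y\|_{\rm op}.\tag{5}$$
The first bound follows by duality. For the second, the function $\Phi(\cdot+Y)-\Phi$ has oscillation at most $2\Lambda\|Y\|_{\rm op}$ and a $2K$-Lipschitz gradient. A step along the gradient shows that its squared gradient is at most $4K$ times its oscillation.

A *query* to a random matrix $W$ reveals $Wv$, where $v$ is a measurable function of the earlier answers and of data independent of $W$. The *transcript* consists of these data and answers. By Gaussian conditioning, if $W$ is distributed according to a slice, then its law given the transcript is again a slice. The range of $P$ is enlarged by the queried vectors.

**Proposition 2.1** (Reconstruction of gradients). *For all $\Lambda,K,\eta>0$ there is $q$, independent of $N$, with the following property. Let $\Phi$ be $(\Lambda,K)$-regular, let $B\in\mathrm{Sym}_N$ and $s\in[0,1]$, and let $W$ be distributed according to any slice. There is a procedure making at most $q$ queries, depending measurably on these data, whose transcript $\mathcal F$ satisfies*
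$$\mathbb E\big\|\nabla\Phi(B+sW)-\mathbb E[\nabla\Phi(B+sW)\mid\mathcal F]\big\|_F^2\le\eta^2 .$$

This is a matrix analogue of the junta theorems of Friedgut [16] and Austin [2].

**Proposition 2.2** (Regular tilts). *For all $\Lambda,K,\eta>0$ there is $r$, independent of $N$, such that for every $(\Lambda,K)$-regular $\Phi$, the probability measure proportional to $e^{N\Phi}\gamma$ is within $W_2$-distance $\eta$ of an element of $\mathcal S_r$.*

## 2.2 Two smoothing operations

Let $g$ be $\Lambda$-Lipschitz for the operator norm, and hence for the Frobenius norm. Its Lasry–Lions regularization [24] is
$$\Phi(G)=\sup_Y\inf_Z\Big\{g(G+Y+Z)+\frac{\|Z\|_F^2}{2\lambda}-\frac{\|Y\|_F^2}{\lambda}\Big\}.\tag{6}$$
It satisfies $|\Phi-g|\le\lambda\Lambda^2$ and has a $(2/\lambda)$-Lipschitz gradient. Suprema and infima of translates preserve the Lipschitz constant in any norm, so $\Phi$ is $(\Lambda,2/\lambda)$-regular.

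For $\sigma\in(0,1)$, let $\mathcal N_\sigma\mu$ be the law of $\sqrt{1-\sigma^2}\,G+\sigma W$, where $G\sim\mu$ and $W\sim\gamma$ are independent. This operation fixes $\gamma$ and maps $\mathcal S_r$ into itself. Joint convexity of relative entropy, applied to an optimal coupling, gives
$$\mathrm{KL}(\mathcal N_\sigma\mu\,\|\,\mathcal N_\sigma\nu)\le\frac N{4\sigma^2}W_2(\mu,\nu)^2 .\tag{7}$$

## 2.3 Proof of the theorem

*Proof of Theorem 1.1.* Let $\mathcal P_r$ be the convex set of laws of pairs $(G',x')$ such that $h(G')<\infty$ and the law of $G'$ given $x'$ belongs to $\mathcal S_r$.

*A dual inequality.* Let $f_x$, $x\in\mathcal X$, be $L$-Lipschitz for the operator norm. Put $F=\max_xf_x$ and $\mathsf P=N^{-1}\log\int e^{NF}d\gamma$. We claim that, for some $r=r(C,L,\varepsilon)$,
$$\sup_{\mathcal P_r}\big\{\mathbb Ef_{x'}(G')-h(G')\big\}\ge\mathsf P-\varepsilon .\tag{8}$$
Below, $C_L$ denotes constants depending only on $L$.

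Fix $\beta\ge1$ and $\delta,\sigma,\eta\in(0,1)$, and define
$$\psi=\frac1{\beta N}\log\sum_xe^{\beta Nf_x}\ge F,\qquad g_x=F+\beta(f_x-\psi).$$
Then $\sum_xe^{Ng_x}=e^{NF}$, and each $g_x$ is $(1+2\beta)L$-Lipschitz. By (6), there are regular functions $\Phi_x$ with $|\Phi_x-g_x|\le\delta$, whose constants depend only on $L,\beta,\delta$. Let $(G_0,x')$ have law proportional to $e^{N\Phi_x(G)}\gamma(dG)$, and let $\rho$ be the law of $G_0$. We have
$$\frac{d\rho}{d\gamma}\le e^{N(F-\mathsf P+2\delta)},\qquad \mathbb P(x'=x\mid G_0)\le e^{N(\beta(f_x-F)(G_0)+2\delta)}.\tag{9}$$
As in (4), the first bound gives $h(\rho)\le2L\sqrt{h(\rho)}+2\delta$. Hence $\mathbb E\|G_0\|_{\rm op}\le C_L$ by (3). The conditional entropy of $x'$ is at most $CN$, so the second bound gives
$$\mathbb E(F-f_{x'})(G_0)\le(C+2)/\beta .$$

Apply Proposition 2.2 conditionally on $x'$. It gives $G_1$, with conditional law in $\mathcal S_r$, such that $\mathbb E\|G_0-G_1\|_F^2\le\eta^2$. Put $G'=\sqrt{1-\sigma^2}\,G_1+\sigma W$ with an independent $W\sim\gamma$. Then $\mathbb E\|G'-G_0\|_{\rm op}\le\eta+C_L\sigma$, and therefore
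$$\mathbb E(F-f_{x'})(G')\le(C+2)/\beta+C_L(\eta+\sigma).\tag{10}$$

The density of $\mathcal N_\sigma\rho$ at $G$ is the average of $d\rho/d\gamma$ at $\sqrt{1-\sigma^2}\,G+\sigma W$. By (9) and (2),
$$\frac1N\log\frac{d\mathcal N_\sigma\rho}{d\gamma}(G)\le F(G)-\mathsf P+2\delta+L\sigma^2\|G\|_{\rm op}+Lc_0\sigma+L^2\sigma^2 .$$
Write $\mathrm{KL}(G'\|\gamma)$ as $\mathrm{KL}(G'\|\mathcal N_\sigma\rho)$ plus the mean at $G'$ of this log density. With (7), we obtain
$$h(G')\le\frac{\eta^2}{4\sigma^2}+\mathbb EF(G')-\mathsf P+2\delta+C_L\sigma .$$
Combine this with (10). Choosing $\beta$ large, then $\delta$ and $\sigma$ small, and finally $\eta$ small proves (8).

*Minimax.* Assume $\varepsilon\le1$ and put $\lambda=(C+1)/\varepsilon$. Give $\mathrm{Sym}_N\times\mathcal X$ the metric $\|G-G'\|_{\rm op}+\mathbf 1_{x\ne x'}$. The $1$-Lipschitz functions $f$ vanishing at a fixed point form a convex set, compact for locally uniform convergence. Consider
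$$\mathcal J=\lambda\,\mathbb Ef(G,x)-\lambda\,\mathbb Ef(G',x')+h(G').$$
All first moments are finite by (3), so $\mathcal J$ is affine and continuous in $f$. It is convex in the law of $(G',x')$. Fan's minimax theorem [14] therefore gives $\inf_{\mathcal P_r}\max_f\mathcal J=\max_f\inf_{\mathcal P_r}\mathcal J$.

For fixed $f$, apply (8) to $f_x=\lambda f(\cdot,x)$ with accuracy $\varepsilon/2$. The Gibbs inequality gives
$$\inf_{\mathcal P_r}\mathcal J\le\mathbb EF(G)-\mathsf P+\varepsilon/2\le h(G)+\varepsilon/2 .$$
By Kantorovich duality, some law in $\mathcal P_r$ can thus be coupled with $(G,x)$ so that
$$\lambda\big(\mathbb E\|G-G'\|_{\rm op}+\mathbb P(x\ne x')\big)+h(G')\le h(G)+\varepsilon .$$
This implies (1). ∎

**Organization.** Section 3 proves Proposition 2.1, and Section 4 proves Proposition 2.2. Section 5 shows that the entropy of a finite planted model converges as $N\to\infty$. Section 6 combines this with Theorem 1.1 to prove Theorem 1.5 and Corollary 1.6.

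# 3 Reconstruction from queries

We query every deterministic direction on which the gradient has a large component, and show that little variance remains. For permutation-equivariant polynomials, it is known that the relevant Hermite diagrams are trees [25]. We have no symmetry, and we extract a tree from an arbitrary Hermite coefficient instead.

## 3.1 Two facts about tensors

Consider tensors in $(\mathbb R^N)^{\otimes2n}$ with the Euclidean norm $\|\cdot\|$. The $2n$ factors, called *legs*, are grouped into $n$ *pairs*. For a set $\mathsf C$ of legs, let $\|Y\|_{\mathsf C}$ be the operator norm of $Y$, viewed as a matrix from the legs in $\mathsf C$ to the remaining legs. We call $\mathsf C$ a *cut through the pair $e$* if it separates the two legs of $e$ and separates no other pair. Put
$$[Y]_e=\max\{\|Y\|_{\mathsf C}:\ \mathsf C\text{ is a cut through }e\}.$$

The first lemma is the fourth-moment case of the iterated Khintchine inequality of Haagerup and Pisier [19].

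**Lemma 3.1.** *Let $\|Y\|\le1$. Contract every pair other than $e$ with an independent matrix of i.i.d. standard Gaussians, and call the resulting $N\times N$ matrix $\widetilde M$. Then $\mathbb E\|\widetilde M\|_{\rm op}^4\le3^{n-1}[Y]_e^2$.*

*Proof.* Let $\|\cdot\|_4$ be the Schatten norm. For rectangular matrices $A_k$ and independent standard Gaussians $g_k$, Wick's formula gives
$$\mathbb E\Big\|\sum_kg_kA_k\Big\|_4^4=\operatorname{tr}\Big(\sum_kA_kA_k^\top\Big)^2+\operatorname{tr}\Big(\sum_kA_k^\top A_k\Big)^2+\sum_{k,l}\operatorname{tr}(A_kA_l^\top)^2 .$$
The last sum is at most $\sum_{k,l}\|A_kA_l^\top\|_F^2$, which equals the second term. The first two terms are the fourth powers of the Schatten norms of the block row and the block column formed by the $A_k$.

Apply this to each of the $n-1$ pairs in turn. At each step, the pair is moved whole to the row side or to the column side. We end with flattenings of $Y$ along cuts $\mathsf C$ through $e$. The fourth power of the Schatten norm of each is at most $\|Y\|_{\mathsf C}^2\|Y\|^2$. ∎

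**Lemma 3.2** (Extraction of a leaf). *For all $n\ge2$ and $\Lambda',c>0$ there is $c'>0$, independent of $N$, with the following property. Suppose that $\|T\|\ge c$ and*
$$|\langle T,Y\rangle|\le\Lambda'[Y]_e^{1/2}\quad\text{for every pair }e\text{ and every }Y\text{ with }\|Y\|\le1.\tag{11}$$
*Then $\|T\|_{\{\ell\}}\ge c'$ for some leg $\ell$ outside the last pair.*

*Proof.* For $j=0,\dots,n$, we construct a partition of the legs into $j+1$ blocks and a unit tensor on each block, with the following properties:

- the first $j$ pairs join the blocks into a tree;
- each remaining pair lies inside one block;
- the product of the unit tensors has inner product at least $c_j$ in absolute value with $T$, where $c_j>0$ depends only on $j,\Lambda',c$.

For $j=0$, take the single block with tensor $T/\|T\|$, and the constant $c$.

Suppose the construction is done for $j<n$, and let $e$ be the next pair. Let $y$ be the tensor of the block containing $e$, and let $y'$ be the product of the others. Call a unit tensor on this block *split* if it is a product across a bipartition of the block that separates $e$ and no other pair contained in the block.

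We decompose $y$ greedily, as in [17]. Starting from $y$, repeatedly subtract the projection onto a split tensor whose inner product with the current remainder exceeds $\delta$ in absolute value. Each step lowers the squared norm by at least $\delta^2$. Hence
$$y=\sum_{i\le\delta^{-2}}a_iz_i+y^\circ,\qquad|a_i|\le1,\quad\|y^\circ\|\le1,$$
where the $z_i$ are split and $|\langle y^\circ,z\rangle|\le\delta$ for every split $z$.

A flattening of $y^\circ\otimes y'$ is the tensor product of a flattening of $y^\circ$ and a flattening of $y'$. Therefore $[y^\circ\otimes y']_e\le\delta$. Choose $\delta$ with $\Lambda'\sqrt\delta=c_j/2$. By (11), some $i$ satisfies $|\langle T,z_i\otimes y'\rangle|\ge c_j\delta^2/2$. The two factors of $z_i$ divide one vertex of the tree into two vertices joined by $e$. The result is again a tree, which completes the induction.

For $j=n$ we have a tree with $n\ge2$ edges, and each block consists of the half-edges at one vertex. This tree has two leaves on different edges, so one of them is not on the last pair. Its block is a single leg $\ell$, and $\|T\|_{\{\ell\}}\ge c_n$. ∎

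## 3.2 Hermite coefficients

Let $\xi,\xi'$ be independent standard Gaussian vectors of the Euclidean space $\mathrm{Sym}_N$, so that $\sqrt{2/N}\,\xi\sim\gamma$. Write $H_m(\xi)$ for the Wick-ordered $m$-th tensor power of $\xi$. A square-integrable vector-valued function $g$ satisfies
$$\mathbb E\|g\|^2=\sum_{m\ge0}\frac1{m!}\big\|\mathbb E[H_m(\xi)\otimes g]\big\|^2 .$$

**Lemma 3.3.** *For all $m\ge1$ and $\Lambda,c>0$ there is $\theta>0$, independent of $N$, with the following property. Let $\varphi(\xi,\xi')$ be $C^1$, with both partial gradients bounded by $\Lambda$ in nuclear norm. If $\|\mathbb E(\nabla_1\varphi)^2\|_{\rm op}\le\theta$, then*
$$T_m:=\mathbb E[\varphi\,H_m(\xi)\otimes\xi']\quad\text{satisfies}\quad\|T_m\|<c.$$

*Proof.* The tensor $T_m$ has $n=m+1$ pairs, and the last one corresponds to $\xi'$. We first verify (11). Gaussian integration by parts in the pair $e$ gives
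$$\langle T_m,Y\rangle=\mathbb E\langle\nabla\varphi,M\rangle .$$
Here $\nabla\varphi$ is the partial gradient corresponding to $e$. The matrix $M$ is the contraction of $Y$ on the other pairs with $H_{m-1}(\xi)\otimes\xi'$, or with $H_m(\xi)$ if $e$ is the last pair. Thus $|\langle T_m,Y\rangle|\le\Lambda\,\mathbb E\|M\|_{\rm op}$.

If $g_1,\dots,g_k$ are independent matrices of i.i.d. standard Gaussians, and $\xi$ is the symmetric part of $k^{-1/2}\sum_ig_i$, then
$$H_k(\xi)=k^{k/2}\,\mathbb E[g_1\otimes\cdots\otimes g_k\mid\xi].$$
So $M$ is a conditional expectation of the matrix $\widetilde M$ of Lemma 3.1, multiplied by a constant at most $n^{n/2}$. Jensen's inequality gives (11) with $\Lambda'=\Lambda n^{n/2}3^{n/4}$.

Next, let $\ell$ be a leg in one of the first $m$ pairs, and contract it with a unit vector $v$. Integration by parts identifies the result, up to the order of the legs, with $\mathbb E[(\nabla_1\varphi\,v)\otimes H_{m-1}(\xi)\otimes\xi']$. Its squared norm is at most
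$$(m-1)!\,\mathbb E|\nabla_1\varphi\,v|^2\le(m-1)!\,\theta .$$
For small $\theta$, Lemma 3.2 therefore rules out $\|T_m\|\ge c$. ∎

## 3.3 The procedure

*Proof of Proposition 2.1.* We choose $\tau\in(0,1)$, an integer $d\ge2$, $\theta>0$, and $q$, in this order. Let $W'\sim\gamma$ be independent of $W$. It is never queried. Put $u=\nabla\Phi(B+sW+\tau W')$.

*Queries.* Let $P$ be the projection of the current slice, and put $R=P^\perp uP^\perp$. If the conditional expectation of $R^2$ given the transcript has an eigenvalue greater than $\theta$, query a corresponding unit eigenvector $v$. Stop when there is no such eigenvalue, or after $q$ queries.

The vector $v$ is orthogonal to the range of $P$, so the query lowers $\|R\|_F^2$ by at least $|Rv|^2$. This decrease has conditional mean greater than $\theta$. By (5), the expected number of queries is at most $\Lambda^2/\theta$, and the limit $q$ is reached with probability at most $\Lambda^2/(\theta q)$. Such transcripts contribute at most $\Lambda^4/(\theta q)$ to the squared error.

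*The remaining variance.* Condition on any other final transcript. Then $B+sW=B'+s\sqrt{2/N}\,P^\perp\xi P^\perp$ with $B'$ fixed, and $W'=\sqrt{2/N}\,\xi'$. Define
$$\varphi(\xi,\xi')=\sqrt{N/2}\ \Phi\Big(B'+\sqrt{2/N}\,\big(sP^\perp\xi P^\perp+\tau\xi'\big)\Big).$$
Then $\nabla_1\varphi=sR$ and $\nabla_2\varphi=\tau u$, so $\varphi$ satisfies the hypotheses of Lemma 3.3.

Let $\bar u(\xi)$ be the average of $u$ over $\xi'$. By (5),
$$\|\bar u-\nabla\Phi(B+sW)\|_F^2\le8K\Lambda c_0\tau .$$
The component of $\bar u$ of degree $m$ has squared norm $w_m=\|T_m\|^2/(\tau^2m!)$.

To bound the high degrees, let $\tilde\xi$ be a copy of $\xi$ with correlation $1-1/d$. The matrix $\sqrt{2/N}(\xi-\tilde\xi)$ is $\sqrt{2/d}$ times a GOE matrix. Hence (5) gives
$$\sum_{m>d}w_m\le2\sum_m\big(1-(1-1/d)^m\big)w_m=\mathbb E\|\bar u(\xi)-\bar u(\tilde\xi)\|_F^2\le8K\Lambda c_0\sqrt{2/d}.$$
The conditional variance of $\nabla\Phi(B+sW)$ is therefore at most
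$$16K\Lambda c_0\big(\tau+\sqrt{2/d}\big)+2\tau^{-2}\sum_{m=1}^d\|T_m\|^2 .$$
Choose $\tau$ and $d$ to make the first term at most $\eta^2/3$. Lemma 3.3 gives $\theta$ for which the second term is at most $\eta^2/3$. Finally, choose $q$ with $\Lambda^4/(\theta q)\le\eta^2/3$. ∎

# 4 The Hamiltonian flow

We use the dynamics underlying hybrid Monte Carlo [15].

*Proof of Proposition 2.2.* Let $\rho\propto e^{N\Phi}\gamma$, and let $G_0\sim\rho$ and $W_0\sim\gamma$ be independent. By (3) and (4), $\mathbb E\|G_0\|_{\rm op}\le c_0+4\Lambda$.

*Exchange of position and momentum.* Starting from $(G_0,W_0)$, solve
$$\dot G=W,\qquad\dot W=-G+2\nabla\Phi(G).$$
The vector field is Lipschitz and divergence free, and it conserves $\frac14\|G\|_F^2-\Phi(G)+\frac14\|W\|_F^2$. The flow therefore preserves $\rho\otimes\gamma$. Put $u(t)=\nabla\Phi(G(t))$. Duhamel's formula gives
$$G(t)=G_0\cos t+W_0\sin t+Y(t),\qquad Y(t)=2\int_0^t\sin(t-s)\,u(s)\,ds .$$
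In particular,
$$W_0+Y(\pi/2)\sim\rho .\tag{12}$$
On $[0,\pi/2]$ we have $\|\dot Y\|_F\le2\Lambda$. Thus (5) gives $\mathbb E\|u(t)-u(s)\|_F^2\le C_1^2|t-s|$, where $C_1$ depends only on $\Lambda$ and $K$.

*Computing the correction.* Fix an integer $J$ and $\eta'>0$. Put $\tau=\pi/(2J)$ and $t_j=j\tau$. We query $W_0$, treating $G_0$ as independent data. Suppose that $\hat u_0,\dots,\hat u_{j-1}$ are determined by the current transcript, and set
$$\hat Y_j=2\sum_{i<j}\hat u_i\int_{t_i}^{t_{i+1}}\sin(t_j-s)\,ds .$$
Apply Proposition 2.1 to the current slice, with $B=G_0\cos t_j+\hat Y_j$, $s=\sin t_j$, and accuracy $\eta'$. Let $\hat u_j$ be the resulting conditional expectation of the gradient. It has nuclear norm at most $\Lambda$.

Let $e_j=(\mathbb E\|Y(t_j)-\hat Y_j\|_F^2)^{1/2}$. For $s\in[t_i,t_{i+1}]$, the $L^2$ distance between $u(s)$ and $\hat u_i$ is at most $C_1\sqrt\tau+Ke_i+\eta'$. Therefore
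$$e_j\le2\tau\sum_{i<j}\big(C_1\sqrt\tau+Ke_i+\eta'\big).$$
The discrete Gronwall inequality gives $e_J\le\pi e^{\pi K}(C_1\sqrt\tau+\eta')$. Choose $J$ and $\eta'$ so that $e_J\le\eta/2$.

*The slice.* Since $\|\hat Y_J\|_*\le2\Lambda$, its best rank-$k$ approximation $\hat Y$ satisfies
$$\|\hat Y-\hat Y_J\|_F\le2\Lambda/\sqrt k\le\eta/2$$
for a suitable $k$. Query a basis of the range of $\hat Y$. Given the full transcript, $W_0$ is distributed according to a slice of rank at most $Jq+k$, and $\hat Y$ is a fixed matrix with $P^\perp\hat YP^\perp=0$. Hence the law of $W_0+\hat Y$ belongs to $\mathcal S_{Jq+k}$. By (12), it is within $\eta$ of $\rho$. ∎

This completes the proofs of Theorems 1.1 and 1.4 and of Corollaries 1.2 and 1.3.

# 5 Entropy of finite planted models

Theorem 1.1 holds in each dimension separately. To compare dimensions, we show that the entropy of a planted model has a limit.

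A *coloring* is a sequence of partitions of $\{1,\dots,N\}$ into a fixed number of classes, whose proportions converge to positive limits. A *step matrix* for a coloring has a fixed number of columns, and its rows are constant on each class, with values that converge.

Fix a coloring, and let $\Gamma$ be its group of class-preserving permutations. A *finite planted model* $\mathfrak m$ consists of a number $t_0\in(0,1)$ and step matrices $v,b\in\mathbb R^{N\times r}$ for a finer coloring, with $v^\top v=NI$. With $P=vv^\top/N$ and $G\sim\gamma$, put
$$G^{\mathfrak m}=\sqrt{t_0}\,\frac{vb^\top+bv^\top}N+G-\big(1-\sqrt{1-t_0}\big)\big(P^\perp GP+PGP^\perp\big).\tag{13}$$
Let $h_N(\mathfrak m)=h(\pi G^{\mathfrak m}\pi^\top)$, where $\pi$ is an independent uniform element of $\Gamma$.

**Proposition 5.1.** *For every finite planted model, $h_N(\mathfrak m)$ converges to a finite limit $h(\mathfrak m)$.*

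The model changes the covariance as well as the mean, so it is not an additive Gaussian channel. Nevertheless, its entropy satisfies an approximate Hamilton–Jacobi equation of the kind found by Mourrat [26]. We compare two dimensions by adaptive interpolation [5], along order-preserving paths as in Reeves [29].

## 5.1 An enriched model

Let $z$ be the randomly permuted finer coloring, and let $v,b,P$ denote the corresponding permuted matrices. An observation is
$$\omega=(\xi,Z)\in\mathrm{Sym}_N\oplus\mathbb R^{N\times2r},$$
where $Z=(Z_1,Z_2)$ consists of two blocks of $r$ columns. For $t\ge0$ and a positive semidefinite $2r\times2r$ matrix $a$, the null law of $\omega$ is centered Gaussian with covariance operator $\mathsf C(\xi,Z)=(t\xi,Za)$. Define
$$\mu_z=\Big(\frac{vb^\top+bv^\top}{\sqrt{2N}},\ (b,v)\Big),\qquad\mathsf A_z(\xi,Z)=P^\perp\big(\sqrt{2/N}\,\xi v+Z_1\big).$$
Then $\mathsf A_z\mathsf C\mathsf A_z^*Y=P^\perp Y(tI+a_{11})$, where $a_{11}$ is the upper left block of $a$.

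Fix $\varepsilon>0$ with $t_0+4\varepsilon<1$. We work on a bounded set of parameters satisfying
$$tI+a_{11}\preceq(t_0+3\varepsilon)I .$$
There the operator $\mathsf B_z=I-\mathsf A_z\mathsf C\mathsf A_z^*$ has a bounded inverse. In this section, constants $C$ do not depend on $N$ or $(t,a)$.

Given $z$, the planted law of $\omega$ is Gaussian with mean $\mathsf C\mu_z$ and covariance $\mathsf C-\mathsf C\mathsf A_z^*\mathsf A_z\mathsf C$. With $y=\mathsf A_z(\omega-\mathsf C\mu_z)$, its density with respect to the null law is
$$L_z=\det(\mathsf B_z)^{-1/2}\exp\Big\{\langle\mu_z,\omega\rangle-\tfrac12\langle\mu_z,\mathsf C\mu_z\rangle-\tfrac12\langle y,\mathsf B_z^{-1}y\rangle\Big\}.$$
Let $L$ be the average of $L_z$ over $z$. Write $\mathbb E$ for planted expectation, and set $F_N(t,a)=N^{-1}\mathbb E\log L$. At $(t_0,0)$, the conditional law of $\xi$ is that of the permuted matrix $\sqrt{t_0N/2}\,G^{\mathfrak m}$. Hence
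$$F_N(t_0,0)=h_N(\mathfrak m).$$

Let $J$ be the $2r\times2r$ matrix exchanging the two blocks. Differentiating $\log L_z$ gives
$$\sigma:=\nabla_Z\log L_z=(b-\mathsf B_z^{-1}y,\ v),\qquad\nabla_\xi\log L_z=\frac{\sigma J\sigma^\top}{\sqrt{2N}}.$$
Given $z$, the vector $y$ is centered Gaussian with bounded covariance, so all moments of $\|\sigma\|_F^2/N$ are bounded. Write $\langle\cdot\rangle$ for the posterior average over independent replicas of $z$. Put
$$\bar\sigma=\langle\sigma\rangle=\nabla_Z\log L,\qquad R=(\sigma^1)^\top\sigma^2/N .$$

Increase $\mathsf C$ by adding independent Brownian increments to $\omega$. The Gaussian semigroup property and the Cameron–Martin formula show that $L_z$, and hence $L$, is a martingale under the null law. So is $\nabla L$. Thus $\nabla\log L$ is a martingale under the planted law. Itô's formula gives
$$\nabla_aF_N=\tfrac12\mathbb E\langle R\rangle=\frac{\mathbb E\,\bar\sigma^\top\bar\sigma}{2N},\qquad\partial_tF_N=\tfrac14\mathbb E\langle\operatorname{tr}JRJR^\top\rangle .\tag{14}$$
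The functions $F_N$ are smooth in the interior of their domain. We record three consequences of (14).

- They are Lipschitz, uniformly in $N$.
- The matrix $\nabla_aF_N$ is positive semidefinite. It is nondecreasing in $a$ for the semidefinite order, because $\bar\sigma$ is a martingale.
- Its lower right block is at most $I/2$, because $v^\top v=NI$.

## 5.2 The approximate equation

Put $p=\operatorname{tr}\nabla_aF_N$ and $\Delta_\theta=p(t,a+\theta I)-p(t,a)$. Let $\Delta'$ be the derivative of $\Delta_\theta$ at $\theta=0$.

**Lemma 5.2.** *For $t>0$, $a\succ0$, and $\theta\in(0,\varepsilon)$ such that $(t,a+\theta I)$ is in the domain,*
$$\big|\partial_tF_N-\operatorname{tr}(J\nabla_aF_NJ\nabla_aF_N)\big|\le C\Big[\Big(\frac{1+\Delta'}N\Big)^{1/4}+\frac1{\theta\sqrt N}+\Delta_\theta^{1/2}\Big]^{1/3}.\tag{15}$$

*Proof.* By (14), the moment bounds, and interpolation between $L^1$ and $L^4$, it suffices to bound $\mathbb E\langle|R-\mathbb E\langle R\rangle|\rangle$ by a constant times the bracket.

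*Posterior fluctuations.* Let $\Sigma$ be the posterior covariance operator of $\sigma$. Itô's formula for $\bar\sigma$ gives
$$2N\Delta'=\mathbb E\|\nabla_Z^2\log L\|_F^2 .$$
Moreover, $\nabla_Z^2\log L=\Sigma+\langle\nabla_Z\sigma\rangle$, and the last operator has bounded norm. Hence $\mathbb E\|\Sigma\|_F^2\le CN(1+\Delta')$. Expanding $R$ around $\bar\sigma^\top\bar\sigma/N$ gives
$$\big\langle|R-\langle R\rangle|^2\big\rangle\le CN^{-2}\big(\|\Sigma\|_F^2+\|\Sigma\|_F\|\bar\sigma\|_F^2\big).$$
Together with the moment bounds, this gives the first term of the bracket.

*Fluctuations of the posterior mean.* By symmetry, the law of $\log L$ given $z$ does not depend on $z$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}(\log L)\le CN$.

Fix a matrix $e$ with $0\preceq e\preceq I$, and run the observation along $a+se$, $0\le s\le\theta$. Under the planted law,
$$\log L_\theta-\log L_0=\mathcal M_\theta+\frac12\int_0^\theta\operatorname{tr}(\bar\sigma_se\bar\sigma_s^\top)\,ds,$$
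where $\mathcal M$ is a martingale with $\mathbb E\mathcal M_\theta^2\le CN$. Also $\mathbb E\|\bar\sigma_s-\bar\sigma_0\|_F^2\le2N\Delta_\theta$. It follows that $\operatorname{tr}(e\langle R\rangle)$ is within
$$C\big(\theta^{-1}N^{-1/2}+\Delta_\theta^{1/2}\big)$$
of a constant in $L^1$. Finitely many choices of $e$ determine the symmetric matrix $\langle R\rangle$. ∎

## 5.3 Comparison of two dimensions

*Proof of Proposition 5.1. The initial condition.* At $t=0$, only the rows $Z(i)$ are observed, and they are independent under the null law. Let $D_i$ be the relative entropy of the planted law of $Z(i)$ with respect to its null law. Superadditivity of relative entropy gives $NF_N(0,a)\ge\sum_iD_i$.

For the reverse inequality, write
$$NF_N(0,a)=\mathbb E\log L_z-H(z)+H(z\mid Z),$$
where $H$ is Shannon entropy. We have $H(z)=\sum_iH(z_i)-O(\log N)$ and $H(z\mid Z)\le\sum_iH(z_i\mid Z(i))$. Given $z$, the law of $Z(i)$ is Gaussian and depends only on $z_i$. Since $P$ has rank $r$ and $P_{ii}=O(1/N)$, the Gaussian relative entropy $\mathbb E\log L_z$ differs by $O(1)$ from the sum of the corresponding one-row quantities. Hence
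$$NF_N(0,a)\le\sum_iD_i+O(\log N).$$
The one-row laws are finite Gaussian mixtures with convergent parameters. Thus $F_N(0,a)$ converges for $a\succ0$. By the Lipschitz bound, the convergence is uniform on bounded sets.

*The path.* Fix two dimensions $N,N'$, and put $D=F_N-F_{N'}$. For $\lambda\in(0,2\varepsilon]$, solve
$$\dot a_\lambda(s)=J\big(\nabla_aF_N+\nabla_aF_{N'}\big)\big(t_0-s,a_\lambda(s)\big)J,\qquad a_\lambda(0)=\lambda I .$$
The velocity is bounded and positive semidefinite, and its upper left block is at most $I$. The path therefore exists up to time $t_0$, with
$$(t_0-s)I+a_\lambda(s)_{11}\preceq(t_0+2\varepsilon)I .$$
For symmetric matrices $p_1,p_2$, we have
$$\operatorname{tr}(Jp_1Jp_1)-\operatorname{tr}(Jp_2Jp_2)=\operatorname{tr}\big(J(p_1+p_2)J(p_1-p_2)\big).$$
So the derivative of $D(t_0-s,a_\lambda(s))$ is bounded in absolute value by the sum of the errors (15) for $N$ and $N'$.

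*Averaging the errors.* The velocity is nondecreasing in $a$. The difference $a_{\lambda+\theta}-a_\lambda$ starts at $\theta I$, and its derivative is positive semidefinite as long as the difference is. Hence
$$a_{\lambda+\theta}(s)\succeq a_\lambda(s)+\theta I .$$
In either dimension, $\Delta_\theta$ at $a_\lambda(s)$ is thus at most the increment, from $\lambda$ to $\lambda+\theta$, of the bounded nondecreasing function $\lambda\mapsto p(t_0-s,a_\lambda(s))$. Consequently, for each $s$,
$$\int_0^\varepsilon\Delta_\theta\,d\lambda\le C\theta,\qquad\int_0^\varepsilon\Delta'\,d\lambda\le C,$$
where the second bound follows from the first by Fatou's lemma.

Integrate (15) over $s$ and $\lambda$, and use Jensen's inequality. Let $N,N'\to\infty$ and then $\theta\to0$. Together with the initial condition, this gives
$$\int_0^\varepsilon|D(t_0,\lambda I)|\,d\lambda\longrightarrow0 .$$
The integrand is uniformly Lipschitz in $\lambda$, so $D(t_0,0)\to0$. Hence $h_N(\mathfrak m)$ is a Cauchy sequence. ∎

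# 6 Limits of games

We first prove convergence for a class of games that is closed under the substitution (13). We then express the perceptron games in this class.

## 6.1 Bilinear games

Fix a coloring whose classes are divided into two *sides* $I_1,I_2$. A *bilinear game of depth $m$* has the value
$$\underset{x_1}{\mathsf Q_1}\cdots\underset{x_m}{\mathsf Q_m}\ \Psi\Big(\mathsf L_x,\ \frac{x^\top x}N,\ \frac{x^\top Gx}N\Big).\tag{16}$$
Each $x_j$ ranges over a centered ball of radius $R_j\sqrt N$ in $\mathbb R^{I_1}$ or in $\mathbb R^{I_2}$. The columns of $x$ are $x_1,\dots,x_m$ and the columns of a step matrix of *parameters*. The measure $\mathsf L_x$ is the empirical law of the rows of $x$.

The first two arguments of $\Psi$ range over a compact set, with the weak topology on measures. We assume that $\Psi$ is continuous, and that it is Lipschitz in its third argument uniformly in the first two.

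**Proposition 6.1.** *For $G\sim\gamma$, the value of every bilinear game converges to a constant, in probability and in $L^1$.*

*Proof.* The value is Lipschitz in $G$ for the operator norm, uniformly in $N$. By (2), it suffices to prove that its mean converges. We use induction on the depth. At depth zero, the first two arguments of $\Psi$ converge, and the third tends to zero in $L^1$.

Changing signs if necessary, write the value as
$$\psi(G)=\max_u\varphi(G,u).$$
On the event $\|G\|_{\rm op}\le3$, the third argument of $\Psi$ stays in a fixed cube. Projecting it onto that cube changes $\mathbb E\psi$ by $o(1)$. We may therefore assume that $\Psi$ is bounded and uniformly continuous.

Then $\varphi$ is bounded, $L$-Lipschitz in $G$ for some $L\ge1$, and uniformly continuous in $u/\sqrt N$. It is invariant under $\Gamma$. Suppose that an orthogonal matrix $O$ preserves the two sides, fixes the parameters, and acts on at most $2\theta N$ coordinates. Then
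$$|\varphi(OGO^\top,Ou)-\varphi(G,u)|\le\omega(\theta),\qquad\omega(0+)=0 .\tag{17}$$
Indeed, applying $O$ to all moves changes only $\mathsf L_x$, by at most $2\theta$ in total variation.

Consider a finite planted model $\mathfrak m$, together with a step vector $u$ for its finer coloring that is an admissible first move. By (13), $\varphi(G^{\mathfrak m},u)$ is a bilinear game of depth $m-1$ in $G$, with additional parameters $u,v,b$. By induction, its mean has a limit $V(\mathfrak m,u)$. We claim that
$$\lim_{N\to\infty}\mathbb E\psi(G)=\sup_{\mathfrak m,u}\Big\{V(\mathfrak m,u)-2L\sqrt{h(\mathfrak m)}\Big\}.\tag{18}$$

*Lower bound.* Invariance of $\psi$ and (3) give
$$\mathbb E\varphi(G^{\mathfrak m},u)\le\mathbb E\psi(G^{\mathfrak m})\le\mathbb E\psi(G)+2L\sqrt{h_N(\mathfrak m)}.$$
By Proposition 5.1, $\liminf\mathbb E\psi(G)$ is at least the right side of (18).

*Upper bound.* Work along a subsequence on which $\mathbb E\psi(G)$ tends to its limit superior, and fix a small $\varepsilon>0$. Constants in $O(\cdot)$ depend only on the game.

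*Step 1: planting a maximizer.* Choose an $\varepsilon$-optimal first move from a net of cardinality $e^{C_\varepsilon N}$. Theorem 1.1 gives a pair $(G',u)$ with
$$h(G')\le\varepsilon,\qquad\mathbb E\varphi(G',u)\ge\mathbb E\psi(G)-O(\varepsilon).$$
This pair is generated by drawing $(u,P,A)$ and then $G'\sim\gamma_{P,A}$. Conditioning further, we may assume $\operatorname{rank}P=r$.

Since $A$ is a conditional expectation of $G'$, (3) gives $\mathbb E\|A\|_{\rm op}=O(1)$. Call the draw *good* if $\|A\|_{\rm op}\le1/\varepsilon$. This has probability at least $1/2$. For a good draw, choose $v$ with $P=vv^\top/N$ and $v^\top v=NI$, and put $b=Av-\frac12PAv$. Then $A=(vb^\top+bv^\top)/N$. The matrix $y=(u,v,b)$ has $k=2r+1$ columns and satisfies $\|y\|_F^2\le K_\varepsilon N$.

*Step 2: choosing one orbit.* Fix $\eta,\theta>0$. Let $S$ consist of the fraction $\theta$ of the rows of $y$ with largest norm in each class. Round the entries of $y$ toward zero to $\eta\mathbb Z$. Outside $S$, the rounded rows take boundedly many values. Now apply an independent uniform element of $\Gamma$ to all these objects, including $G'$. This does not increase $h(G')$.

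The *cell* of a good draw records $S$, the rounded rows on $S$, and the number of occurrences of each rounded value in each class outside $S$. All other draws form one more cell. Counting lattice points in a ball of dimension $k|S|$ shows that the number of cells is at most $e^{o_\theta(1)N+o(N)}$ for fixed $\varepsilon,\eta$. We take $\eta$ small, as required in Step 3. We then take $\theta$ so small that there are at most $e^{\varepsilon N}$ cells and $\omega(\theta)\le\varepsilon$.

For a cell $c$, let $h_c$ be the normalized relative entropy of $G'$ given $c$, and let $\varphi_c=\mathbb E[\varphi(G',u)\mid c]$. By the chain rule, the mean of $h_c$ is at most $2\varepsilon$. Thus the quantity
$$\mathbb E\psi(G)-\varphi_c+3L\sqrt{h_c}$$
has mean $O(\sqrt\varepsilon)$. By (3), it is at least $L\sqrt{h_c}$. So some good cell satisfies
$$h_c=O(\varepsilon),\qquad\varphi_c\ge\mathbb E\psi(G)-O(\sqrt\varepsilon).$$
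Condition on this cell. The rounded matrix is now fixed on $S$, and its other rows are uniformly permuted within the classes.

*Step 3: making the rows piecewise constant.* Replace $y$ by its rounding, and restore $v^\top v=NI$ by multiplying $v$ on the right by $(v^\top v/N)^{-1/2}$. For small $\eta$, this moves the slice by at most $\varepsilon$ in $W_2$ and changes the mean payoff by $O(\varepsilon)$. Here we use
$$\|P^\perp WP^\perp-P'^\perp WP'^\perp\|_F\le2\|W\|_{\rm op}\|P-P'\|_F .$$

Divide the part of $S$ in each class into $k+1$ nearly equal subclasses. On that part, the columns of $y$ and the constant vector span at most $k+1$ dimensions. Hence an orthogonal map fixing the constant vector makes all columns constant on the subclasses. Apply these maps to $y$ and to the matrix. They preserve $\gamma$, and by (17) they change the mean payoff by at most $\varepsilon$.

All rows of $y$ now take boundedly many values, of bounded size. Averaging over the whole group $\Gamma$ does not increase the distance to $\gamma$. We have thus found a single slice whose $\Gamma$-average is within $O(\sqrt\varepsilon)$ of $\gamma$ in $W_2$, and under which $\varphi(\cdot,u)$ has mean at least $\mathbb E\psi(G)-O(\sqrt\varepsilon)$.

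*Step 4: passing to a finite planted model.* Take a further subsequence along which the row values and their proportions converge. Merge each subclass of vanishing proportion into a nonvanishing one in the same class. Extend the resulting step matrices to all $N$, normalizing $v$ as above and rescaling $u$ to remain admissible. Along the subsequence, these changes cost $o(1)$. So does adding to the slice the independent block $PGP$, whose Frobenius norm tends to zero in $L^2$.

Finally, apply $\mathcal N_\sigma$ with $\sigma^2=\sqrt\varepsilon$. The result is the law (13) with $t_0=1-\sigma^2$. The matrix has bounded mean operator norm, because its $\Gamma$-average is close to $\gamma$. The noise therefore changes the mean payoff by $O(\sigma)$. By (7), $h_N(\mathfrak m)=O(\sqrt\varepsilon)$ along the subsequence.

Both the mean payoff and the entropy converge along the full sequence. Hence
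$$V(\mathfrak m,u)-2L\sqrt{h(\mathfrak m)}\ge\limsup_N\mathbb E\psi(G)-O(\varepsilon^{1/4}).$$
Letting $\varepsilon\to0$ proves (18). ∎

## 6.2 Perceptrons

*Proof of Theorem 1.5.* Put $N=M+n$. Let $I_1$ index the patterns and $I_2$ the spins, and include their indicators among the parameters. The corresponding block of $G$, multiplied by $\sqrt{N/n}$, is a Gaussian pattern matrix $X_0$. We approximate the game, with probability tending to one and to any prescribed accuracy, by a bilinear game. Proposition 6.1 then gives the result.

*Patterns.* Suppose that $\alpha\ne1$. By the Marchenko–Pastur and Bai–Yin theorems [4], the ordered singular values of $X_0$ converge uniformly to a continuous, strictly monotone quantile function. Its range is $[|1-\sqrt\alpha|,1+\sqrt\alpha]$, which does not contain zero. The singular vectors may be taken Haar distributed and independent of the singular values.

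Construct the rotationally invariant matrix $X$ from these singular vectors. By the Weierstrass theorem, for every $\delta>0$ there is a polynomial $\chi$ such that
$$\|X-X_0\,\chi(X_0^\top X_0)\|_{\rm op}\le\delta$$
with probability tending to one. The payoff is uniformly continuous when second moments are bounded. It thus suffices to treat $X=X_0\chi(X_0^\top X_0)$. The choice $\chi=1$ covers Gaussian patterns for every $\alpha$.

*Products with the matrix.* For a weight vector $w_0$, the vector $Xw_0$ is a linear combination, with convergent coefficients, of finitely many vectors $w_j$ defined by
$$w_{j+1}=\Pi_jGw_j .$$
Here $\Pi_j$ is the projection onto the side opposite to that of $w_j$. Append the $w_j$, $j\ge1$, to the game as maximizing moves in balls of radius $3^j\sqrt N$. Add to the payoff the penalties
$$-\frac\lambda{\sqrt N}\,|w_{j+1}-\Pi_jGw_j|=\min_{\zeta_j}\frac\lambda N\,\zeta_j\cdot(w_{j+1}-Gw_j),$$
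where $\zeta_j$ ranges over the ball of radius $\sqrt N$ on the side of $w_{j+1}$. On $\{\|G\|_{\rm op}\le3\}$, uniform continuity shows that the value of these appended moves tends to the original payoff as $\lambda\to\infty$. The convergence is uniform in $N$ and in the original moves.

*Priors.* Let each original move range over a ball containing its configuration space. Penalize its owner by $\lambda'N^{-1/2}$ times the distance to that space. Again the error vanishes uniformly as $\lambda'\to\infty$.

For a sphere, the normalized distance is a function of $|x_j|^2/N$ and the proportion of its side. For the sign vectors supported on a class $I$, its square is
$$\frac{|x_j|^2}N-\frac2N\sum_{i\in I}|x_j(i)|+\frac{|I|}N .$$
First absolute moments are weakly continuous when second moments are bounded. Both penalties are therefore continuous functions of the first two arguments in (16), and the resulting game is bilinear. ∎

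*Proof of Corollary 1.6.* Fix $m$, and divide the spins into $m$ consecutive blocks of equal even length. At most $2m$ spins remain, and freezing them changes the value by $o(1)$ in probability. Let $O_j$ and $E_j$ be the odd and even spins of block $j$.

Moving a maximum outside a minimum can only lower the value. The value therefore lies between those of the two block games played in the orders
$$O_1,E_1,O_2,E_2,\dots,O_m,E_m\qquad\text{and}\qquad E_1,O_1,E_2,O_2,\dots,E_m,O_m .$$
Both have limits, by the preceding proof with the sets $O_j,E_j$ as classes.

Freeze the spins of $E_m$ at $+1$ in the first game, and those of $E_1$ in the second. Since $\|X\|_{\rm op}$ is bounded with probability tending to one, each value changes by an amount that vanishes as $m\to\infty$. The two remaining games differ only by a permutation of the columns of $X$, so their values have the same law. The two limits therefore approach each other as $m\to\infty$, which proves the corollary. ∎

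## References

[1] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, Proc. FOCS, 2008.

[2] T. Austin, *On the failure of concentration for the $\ell^\infty$-ball*, Israel J. Math. 211 (2016).

[3] T. Austin, *The structure of low-complexity Gibbs measures on product spaces*, Ann. Probab. 47 (2019).

[4] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, second edition, Springer, 2010.

[5] J. Barbier and N. Macris, *The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference*, Probab. Theory Related Fields 174 (2019).

[6] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Commun. Math. Phys. 325 (2014).

[7] D. Bosch, *A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures*, arXiv:2612.20278, 2026.

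[8] J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, *Free energy of non-convex vector spin glasses*, arXiv:2610.18744, 2026.

[9] S. Chatterjee and A. Dembo, *Nonlinear large deviations*, Adv. Math. 299 (2016).

[10] H.-B. Chen and J.-C. Mourrat, *On Hamilton–Jacobi equations and perceptron models*, arXiv:2611.20870, 2026.

[11] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in *Handbook of the Geometry of Banach Spaces*, vol. I, North-Holland, 2001.

[12] R. Eldan, *Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations*, Geom. Funct. Anal. 28 (2018).

[13] A. Engel and M. Weigt, *Multifractal analysis of the coupling space of feedforward neural networks*, Phys. Rev. E 53 (1996).

[14] K. Fan, *Minimax theorems*, Proc. Natl. Acad. Sci. USA 39 (1953).

[15] S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth, *Hybrid Monte Carlo*, Phys. Lett. B 195 (1987).

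[16] E. Friedgut, *Boolean functions with low average sensitivity depend on few coordinates*, Combinatorica 18 (1998).

[17] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica 19 (1999).

[18] E. Gardner, *The space of interactions in neural network models*, J. Phys. A 21 (1988).

[19] U. Haagerup and G. Pisier, *Bounded linear operators between $C^*$-algebras*, Duke Math. J. 71 (1993).

[20] F.-H. Ho, *Convergence of the free energy of vector spin glasses with non-convex interactions*, arXiv:2609.39307, 2026.

[21] B. Huang, *Capacity threshold for the Ising perceptron*, Proc. FOCS, 2024.

[22] S. Khot, D. Minzer, and M. Safra, *Pseudorandom sets in Grassmann graph have near-perfect expansion*, Ann. of Math. 198 (2023).

[23] F. Krzakala and L. Zdeborová, *Hiding quiet solutions in random constraint satisfaction problems*, Phys. Rev. Lett. 102 (2009).

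[24] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math. 55 (1986).

[25] A. Montanari and A. S. Wein, *Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation*, arXiv:2212.06996, 2022.

[26] J.-C. Mourrat, *Hamilton–Jacobi equations for finite-rank matrix inference*, Ann. Appl. Probab. 30 (2020).

[27] OpenAI, *The free energy of the Ising random perceptron* and *The free energy of the spherical random perceptron*, manuscripts, September 24, 2026.

[28] *Parisi formula for Ising and Spherical Perceptrons*, working draft, October 7, 2026.

[29] G. Reeves, *Information-theoretic limits for the matrix tensor product*, IEEE J. Sel. Areas Inf. Theory 1 (2020).

[30] T. Shinzato and Y. Kabashima, *Perceptron capacity revisited: classification ability for correlated patterns*, J. Phys. A 41 (2008).

[31] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. 6 (1996).
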